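\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rankpsd}{\operatorname{rank}_{\mathrm{psd}}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Positive Semidefinite Lifts via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P \subseteq Q$ be polytopes. The psd rank of their slack matrix equals the least size of a spectrahedron with a linear image between $P$ and $Q$. We give a short proof of this theorem from first principles, in which one least squares problem replaces strong duality, Slater's condition and facial reduction. The theorem has also been stated for arbitrary polyhedra $Q$. We show that it is false in that generality, and prove corrected versions by the same argument. Finally, we prove the rescaling theorem for psd factorizations in a few lines, without John's theorem and with traces in place of largest eigenvalues.
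\end{abstract}

\maketitle

\section{Introduction}

A polytope with many facets may be the projection of a much simpler convex set. Yannakakis \cite{Yan91} discovered that, for polyhedral lifts, this phenomenon is governed by nonnegative factorizations of the slack matrix. The semidefinite counterpart was found in \cite{GPT13,FMP12} and carried over to nested pairs $P \subseteq Q$ in \cite[Proposition 3.6]{GRT13}. The version for pairs is Theorem 3.3 in the survey of Fawzi, Gouveia, Parrilo, Robinson and Thomas \cite{FGP15}. The survey has no designated main theorem. We take this one to be it, since it supplies the geometric meaning of psd rank on which much of that paper rests.

The substantial direction produces a factorization from a lift. The standard proof \cite[Theorem 2.4 and Corollary 2.6]{GPT13} passes to a face of the cone in which the lift is strictly feasible. It then applies strong duality, with attainment, at each extreme point of the polar body, and transfers the dual solutions back to the original cone. The proof in \cite{GRT13} quotes this result, and the sketch in \cite{FGP15} appeals to the conic Farkas lemma. The route through a smallest face is still used in recent work; see e.g.\ \cite[Section 1.1]{Ope26}.

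Our proof keeps only one matrix $A_i$ of the lift above each vertex of $P$, and fits each column of the slack matrix to the $A_i$ by least squares. The $A_i$, unlike the equations of the lift, are positive semidefinite, and for this reason a best fit always exists. The inclusion of the projected lift in $Q$ forces the residual to vanish. We use no duality or separation theorem, no interior point, no face of the cone and no polar body. The only tools are matrix square roots and the fact that a continuous coercive function has a minimum.

Several ingredients have precedents. Lemma~\ref{lem:fit} is a special case of the conic Farkas lemma, and proving such statements with a least squares residual is classical in the linear setting; see \cite{Dax97}. Taking arbitrary preimages as row factors, and taking the affine hull of the row factors as a slice, both appear in \cite[proofs of Theorems 2.4 and 2.12]{GPT13}. The simplification lies in arranging the proof so that only this easy special case is needed.

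A word on scope is necessary. Theorem 3.3 of \cite{FGP15} allows any polyhedron $Q$, and in that generality it is false (Examples~\ref{ex:line}--\ref{ex:ray}). We prove it for every bounded $Q$, with no assumption on dimension or irredundancy, and for unbounded $Q$ under two conditions, neither of which can be dropped. For the remaining polyhedra without lines we prove an exact substitute.

\subsection{Paper outline}
Section~\ref{sec:def} fixes notation, and Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:unbounded} treats the cases where the unrestricted statement fails. Section~\ref{sec:norms}, which is independent of the rest, shortens and strengthens the rescaling result for which \cite{FGP15} gave a new proof.

\section{Definitions}
\label{sec:def}

We write $\Sym^k$ for the real symmetric matrices of order $k \geq 1$, with inner product $\langle A,B\rangle = \trace(AB)$, and $\Sym^k_+$ for the positive semidefinite (psd) ones. For $A \succeq 0$ and any $R \in \RR^{k\times k}$,
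\begin{equation}
\label{eq:frob}
\langle A, RR^T \rangle = \|A^{1/2}R\|^2,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. Hence two psd matrices have nonnegative inner product, and it is zero exactly when their ranges are orthogonal.

\begin{definition}[\cite{GPT13}]
A \emph{psd factorization} of size $k$ of a nonnegative matrix $M$ is an expression $M_{ij} = \langle A_i,B_j\rangle$ with all $A_i,B_j \in \Sym^k_+$. The least possible size is $\rankpsd(M)$.
\end{definition}

Throughout, we fix a nonempty polytope inside a polyhedron,
\[
P = \conv(x_1,\dots,x_v) \;\subseteq\; Q = \{x \in \RR^n : Gx \leq b\}, \qquad G \in \RR^{f\times n},\ b \in \RR^f.
\]

\begin{definition}
The \emph{slack matrix} $S$ of the pair $P,Q$ is the $v\times f$ matrix with entries $S_{ij} = (b-Gx_i)_j$. A \emph{lift} of size $k$ consists of an affine subspace $\cL \subseteq \Sym^k$ and a linear map $\pi:\Sym^k \to \RR^n$ satisfying
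\[
P \subseteq \pi(\Sym^k_+ \cap \cL) \subseteq Q.
\]
\end{definition}

We call the pair \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] $Gz = 0$ implies $z=0$, and
\item[(N2)] there is no $w \in \RR^n$ with $Gx_i \leq Gw$ for all $i$.
\end{itemize}
In words, $Q$ contains no line, and its recession cone $\{z : Gz \leq 0\}$ contains no translate of $P$. If $Q$ is bounded this cone is $\{0\}$, so the pair is nondegenerate unless $P$ is a point.

\section{Geometric interpretation of psd rank}
\label{sec:main}

We first show how to find a column factor once the row factors are given.

\begin{lemma}
\label{lem:fit}
Let $A_1,\dots,A_v \in \Sym^k_+$ and $m \in \RR^v$. Suppose that $\sum_i y_i m_i \geq 0$ for all $y \in \RR^v$ with $\sum_i y_iA_i \succeq 0$. Then there is $B \in \Sym^k_+$ with $\langle A_i,B\rangle = m_i$ for all $i$.
\end{lemma}

\begin{proof}
Minimize $F(B) = \sum_i (\langle A_i,B\rangle - m_i)^2$ over $B = RR^T \in \Sym^k_+$. By \eqref{eq:frob}, this amounts to minimizing the continuous coercive function $\sum_i(\|Z_i\|^2 - m_i)^2$ over the linear space of tuples $(Z_i)_i = (A_i^{1/2}R)_i$. So a minimizer $B$ exists.

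Put $y_i = \langle A_i,B\rangle - m_i$ and $Y = \sum_i y_iA_i$, so that $F$ has gradient $2Y$ at $B$. Small steps in the directions $uu^T$ ($u \in \RR^k$) and $-B$ stay in $\Sym^k_+$, and therefore $Y \succeq 0$ and $\langle Y,B\rangle \leq 0$. The hypothesis now gives
\[
\sum_i y_i^2 = \langle Y,B\rangle - \sum_i y_im_i \leq 0,
\]
so $y=0$.
\end{proof}

\begin{theorem}[cf.\ Theorem 3.3 in \cite{FGP15}]
\label{thm:main}
Suppose that $Q$ is bounded or that the pair $P,Q$ is nondegenerate. Then $\rankpsd(S)$ is the least size of a lift of $P,Q$.
\end{theorem}

\begin{proof}
If $P$ is a point then both numbers equal $1$, so we may assume (N1) and (N2). Given matrices $A_1,\dots,A_v$ and $y \in \RR^v$, write
\[
Y = \sum_i y_iA_i, \qquad z = \sum_i y_ix_i, \qquad t = \sum_i y_i, \qquad \text{so that} \quad S^Ty = tb - Gz.
\]

\emph{From a lift to a factorization.} Given a lift of size $k$, choose $A_i \in \Sym^k_+\cap\cL$ with $\pi(A_i) = x_i$. By Lemma~\ref{lem:fit}, applied to each column of $S$, it suffices to show that $Y \succeq 0$ implies $Gz \leq tb$. So let $Y \succeq 0$. For any $i$ and any $\lambda > \max(0,-t)$, the matrix $(Y+\lambda A_i)/(t+\lambda)$ is psd and is an affine combination of points of $\cL$. Its image thus lies in $Q$, that is,
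\begin{equation}
\label{eq:key}
G(z+\lambda x_i) \leq (t+\lambda)\,b.
\end{equation}
If $t<0$, letting $\lambda \downarrow -t$ gives $Gx_i \leq G(z/t)$ for all $i$, contrary to (N2). Hence $t \geq 0$, and letting $\lambda \downarrow 0$ gives $Gz \leq tb$.

\emph{From a factorization to a lift.} If $S_{ij} = \langle A_i,B_j\rangle$ with $A_i,B_j \in \Sym^k_+$, then for all $y$ and $j$
\begin{equation}
\label{eq:slack}
(tb - Gz)_j = \langle Y,B_j\rangle.
\end{equation}
Suppose $Y=0$. Then $t=0$, since otherwise $G(z/t) = b \geq Gx_i$ for all $i$, contrary to (N2). So $Gz=0$, and $z=0$ by (N1). Thus every linear relation among the $A_i$ also holds among the $x_i$, and there is a linear map $\pi:\Sym^k\to\RR^n$ with $\pi(A_i) = x_i$. Let $\cL$ be the affine hull of the $A_i$. The convex set $\pi(\Sym^k_+\cap\cL)$ contains every $x_i$, and it lies in $Q$ by \eqref{eq:slack} with $t=1$.
\end{proof}

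\begin{remark}
Positivity of the $A_i$ is what makes a constraint qualification unnecessary. For
$A_1 = \left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$,
$A_2 = \left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$
and $m = (0,1)$, the implication assumed in Lemma~\ref{lem:fit} holds, yet no psd matrix has $B_{11}=0$ and $2B_{12}=1$. A proof that dualizes an arbitrary description of $\cL$ has to exclude this familiar behavior.
\end{remark}

\section{Unbounded outer polyhedra}
\label{sec:unbounded}

\subsection{Examples}
The first two examples show that neither (N1) nor (N2) can be omitted from Theorem~\ref{thm:main}.

\begin{example}
\label{ex:line}
Let $P = [0,1]^n$ and $Q = [0,1]\times\RR^{n-1}$, so that (N2) holds. The slack matrix has two columns, hence psd rank at most $2$. By counting dimensions, a lift of size $k$ requires $\binom{k+1}{2} \geq n$. The gap is therefore arbitrarily large. Lines are excluded in \cite{GRT13}, but not in \cite{FGP15}. $\lozenge$
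\end{example}

\begin{example}
\label{ex:triangle}
Let $P = \conv\{(0,0),(1,0),(0,1)\}$ and
\[
Q = \{(\alpha,\beta) : \alpha+1 \geq 0,\ \alpha+\beta \geq 0,\ \beta \geq 0\},
\qquad \text{so that} \qquad
S = \begin{bmatrix} 1&0&0\\ 2&1&0\\ 1&1&1 \end{bmatrix}.
\]
Since $P \subseteq \RR^2_+ \subseteq Q$, diagonal matrices give a lift of size $2$. However, in any psd factorization of $S$ the range of $B_j$ is orthogonal to the ranges of $A_1,\dots,A_{j-1}$, but not to that of $A_j$. Each of $A_1,A_2,A_3$ thus enlarges the sum of the preceding ranges, and $\rankpsd(S) \geq 3$.

Here $P$ is full-dimensional, $Q$ contains no line, and all three inequalities define facets. So \cite[Proposition 3.6]{GRT13} also needs an additional hypothesis. $\lozenge$
\end{example}

\begin{example}
\label{ex:ray}
Under (N1) the discrepancy can also have the opposite sign. For $P=[1,2]$ and $Q = [1,\infty)$ the slack matrix has psd rank $1$. There is no lift of size $1$, because its image would be a point or a ray starting at the origin. $\lozenge$
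\end{example}

\subsection{A corrected statement}
A discrepancy of one for unbounded $Q$ is known for polyhedral lifts \cite{BFPS12}. In a framework for optimization problems, Braun, Pokutta and Zink \cite[Theorem 3.5]{BPZ14} remove it, for both linear and semidefinite programs, by allowing affine functions and additive constants. Our argument gives the corresponding statement for pairs. An \emph{affine lift} is defined like a lift, except that $\pi$ may be affine.

\begin{proposition}
\label{prop:affine}
Suppose that $Q$ contains no line. The pair $P,Q$ has an affine lift of size $k$ if and only if
\begin{equation}
\label{eq:const}
S_{ij} = \langle A_i,B_j\rangle + c_j \quad \text{for some } A_i,B_j \in \Sym^k_+ \text{ and } c_j \geq 0.
\end{equation}
Consequently, $\rankpsd(S)$ and the least size of a lift differ by at most one.
\end{proposition}

\begin{proof}
Given an affine lift, choose preimages $A_i$ as before. The derivation of \eqref{eq:key} applies to affine $\pi$ as well. It shows that $S^Ty \geq 0$ whenever $Y\succeq 0$ and $t \geq 0$, that is, whenever $\sum_i y_i\diag(A_i,1) \succeq 0$. Apply Lemma~\ref{lem:fit} to the matrices $\diag(A_i,1)$ and column $j$ of $S$. The two diagonal blocks of the resulting matrix are the required $B_j$ and $c_j$.

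Conversely, assume \eqref{eq:const}. By (N1) the map $x \mapsto b-Gx$ has an affine left inverse $\sigma$. Set $\pi(X) = \sigma\big((\langle X,B_j\rangle + c_j)_j\big)$, so that $\pi(A_i)=x_i$. The identity $(b-G\pi(X))_j = \langle X,B_j\rangle + c_j$ holds at each $A_i$, hence on their affine hull $\cL$. So $\cL$ and $\pi$ form an affine lift.

For the last claim, \eqref{eq:const} gives a psd factorization of size $k+1$, with factors $\diag(A_i,1)$ and $\diag(B_j,c_j)$. Likewise, an affine lift of size $k$ gives a lift of size $k+1$ on the slice $\{\diag(X,1) : X \in \cL\}$.
\end{proof}

\section{Norms of factors}
\label{sec:norms}

Let $M$ be a nonnegative matrix with psd rank $k$ and largest entry $\Delta$. Bri\"et, Dadush and Pokutta \cite[Theorem 6]{BDP13} showed that the factors can be chosen with all eigenvalues at most $\sqrt{k\Delta}$. A shorter proof is given in \cite[Corollary 6.8]{FGP15}, and that corollary is the version used in the recent lower bounds of \cite{KL26}. Both proofs apply John's theorem to an auxiliary set of vectors.

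We instead maximize the determinant over the convex hull of the factors themselves. The resulting optimality condition is the one in the Kiefer--Wolfowitz theorem on optimal designs \cite{KW60}, whose extremal problem is dual to John's. It takes one line to derive, and it bounds the whole trace.

\begin{theorem}
\label{thm:scaling}
If $M$ has a psd factorization of size $k$, then it has one of size $k$ with
\[
\trace(A_i) \leq k \qquad \text{and} \qquad \trace(B_j) \leq \max_i M_{ij}.
\]
In particular, it has one in which every factor has trace at most $\sqrt{k\Delta}$.
\end{theorem}

\begin{proof}
Assume $M \neq 0$, the other case being trivial. Compressing all factors to the range of $\sum_i A_i$ preserves the numbers $\langle A_i,B_j\rangle$, and the size can be restored at the end by padding with zeros. So we may assume $\sum_i A_i \succ 0$.

Let $C$ maximize the determinant on the convex hull of the $A_i$; then $C \succ 0$. After replacing $A_i$ by $C^{-1/2}A_iC^{-1/2}$ and $B_j$ by $C^{1/2}B_jC^{1/2}$, we have $C=I$. For $0<\varepsilon\leq 1$, maximality gives
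\[
1 \geq \det\big(I+\varepsilon(A_i-I)\big) = 1+\varepsilon\,(\trace(A_i)-k)+O(\varepsilon^2),
\]
so $\trace(A_i) \leq k$. Since $I$ is a convex combination of the $A_i$, the number $\trace(B_j) = \langle I,B_j\rangle$ is a convex combination of the entries in column $j$ of $M$. For the last claim, multiply each $A_i$ by $\sqrt{\Delta/k}$ and each $B_j$ by $\sqrt{k/\Delta}$.
\end{proof}

The trace of a psd matrix bounds its eigenvalues, so Theorem~\ref{thm:scaling} contains \cite[Corollary 6.8]{FGP15}. It also improves the bound of \cite[Lemma 6.4]{FGP15} from column sums to column maxima.

\end{document}
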